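# Detection limits for a high-dimensional outlier among Gaussian inliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one observation can be told apart from $n-1$ centered Gaussian inliers whose principal directions are unknown. The dimension is arbitrary and $n\to\infty$. The population eigenvalues obey a mild regularity condition, which allows polynomial decay, or finitely many spikes of any size over a well-conditioned bulk. For an outlier formed by adding an independent Gaussian vector, consistent detection is possible if and only if an explicit integral against the Marchenko–Pastur law diverges. For an outlier from the Gaussian version of the Choi–Marron scale mixture, with outlier probabilities at most $1/2$, we locate the boundary up to a factor $n^{o(1)}$ in the excess variances. Both limits are attained by tests built from squared principal component scores, with weights tuned to the model parameters.

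## 1 Introduction

Choi and Marron (2019) describe a high-dimensional outlier as an observation with inflated variance along some underlying directions. For isotropic inliers, they show that such a point leaves the sphere on which the inliers lie once its total excess variance is of the order of the dimension. They also give conditions under which PCA recovers the outlier directions. These results concern two particular tools. They leave open the question behind both: when can *any* method distinguish an outlier from the inliers?

If the directions were known, Kakutani's dichotomy would answer this. In high dimensions most directions are learned only partially. We show that this uncertainty acts as an explicit blur, which spreads the excess variance of each direction over the sample spectrum.

For Gaussian outliers, consistent detection is possible exactly when the blurred excess has diverging $L^2$ norm (Theorem 5.1). The necessary and the sufficient conditions are the same, at the same sample size. This precision matters. Near the spike phase transition, a constant factor in $n$ moves the critical variance ratio from order $1$ to order $\sqrt n$, and inside the critical window the ratio is $n^{1/3}$. When the outlying directions are themselves random, a two-term version of the criterion gives the boundary up to a factor $n^{o(1)}$ (Theorem 5.2).

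Throughout, the inliers are centered Gaussian, only one observation is in doubt, and the spectrum satisfies Assumption 3.1. The tests may depend on all model parameters except the directions. We do not treat contaminated reference samples.

Section 2 discusses earlier work and Section 3 sets up the problem. The criterion is constructed in Section 4 and the theorems are stated in Section 5. Section 6 contains three examples, and Section 7 the proofs.

## 2 Related work

The geometry of high-dimensional samples goes back to Hall, Marron and Neeman (2005). Outlier detection methods for such data include those of Filzmoser, Maronna and Werner (2008) and Ro et al. (2015). With known directions, our problem is covered by Kakutani (1948) and by sparse mixture detection (Donoho and Jin, 2004; Cai, Jeng and Jin, 2011).

With unknown covariance, the closest work is that of Robinson and Latimer (2025). They test one observation against a reference sample and optimize over spectral shrinkage versions of Hotelling's statistic, extending the ridge tests of Li et al. (2020). They assume $d/n\to\phi\in(0,1)$, a regular limiting spectrum and a Gaussian prior on the shift. Our lower bounds hold over all tests, and require neither a limiting spectrum nor a relation between $d$ and $n$. Dobriban (2016) and Perry et al. (2018) study the different problem of a spike shared by the whole sample. Like the latter, we use a conditional second moment argument.

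In random matrix theory, our blurring kernel is a form of the eigenvector overlap of Ledoit and Péché (2011). The local law of Knowles and Yin (2017) requires a regular spectrum and loses a factor $n^\varepsilon$. An exact criterion can afford neither, so we prove the estimate we need. That proof uses the method of characteristics (Huang and Landon, 2019; von Soosten and Warzel, 2019), in a discrete form related to Cheng and Montanari (2024). Local laws without logarithmic losses were obtained for other models by Cacciapuoti, Maltsev and Schlein (2015) and Bourgade, Mody and Pain (2022).

## 3 Model and Notations

Let $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d>0)$, and let $Z$ be a $d\times n$ standard normal matrix with rows $g_i\in\mathbb R^n$. We observe $\mathbf X=\mathbf UY$, where $\mathbf U$ is an unknown orthogonal matrix, and test
$$H_0:\ Y=\Lambda^{1/2}Z\qquad\text{against}\qquad H_1:\ Y=\Lambda^{1/2}Z+\xi e_1^T .$$
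The vector $\xi\in\mathbb R^d$ is independent of $Z$ and is of one of two types.

* **Gaussian outliers.** Here $\xi$ is Gaussian with any mean and any covariance, possibly singular, and $a_i=E\xi_i^2$. This covers shifted outliers, scatter outliers, and inflation along a fixed set of directions.
* **Mixture outliers.** The $\xi_i$ are independent. Each is $N(0,a_i)$ with probability $w_i\le1/2$ and zero otherwise. This is the Gaussian Choi–Marron model with $\tau_{i,1}=\lambda_i$ and $\tau_{i,2}=\lambda_i+a_i$.

Let $\mathcal R$ be the smallest possible sum of the two error probabilities, each maximized over $\mathbf U$. The Gram matrix $\Gamma=\mathbf X^T\mathbf X=Y^TY$ does not depend on $\mathbf U$, and it is sufficient when $\mathbf U$ is Haar distributed. Hence
$$\mathcal R=1-\mathrm{TV}(\mathbb P_0,\mathbb P_1),$$
where $\mathbb P_0$ and $\mathbb P_1$ are the two laws of $\Gamma$.

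All parameters may depend on $n$, and $n\to\infty$. Put
$$m=d\wedge\lfloor n/2\rfloor,\qquad r^2=\lambda_m^2+\frac1n\sum_{i>m}\lambda_i^2 .$$

**Assumption 3.1.** There is a constant $A$ such that

(i) $\lambda_k\le A\lambda_{(2k)\wedge d}$ for $m\le k\le d$;

(ii) $\lambda_1,\dots,\lambda_m$ meet at most $A\sqrt n$ of the intervals $[2^l,2^{l+1})$, $l\in\mathbb Z$.

Part (i) excludes abrupt drops after index $n/2$. Part (ii) holds, for instance, when $\lambda_1/\lambda_m\le e^{\sqrt n}$. No eigengaps are required.

We write $\xi^2=(\xi_i^2)_i$, and use $\|\cdot\|_p$ for $L^p$ norms of random variables. The constants $c,C$ may depend on $A$ and on moment orders.

## 4 Spectral representation

Define
$$\Phi(\omega)=n\omega+\sum_i\frac{\lambda_i\omega}{\omega-\lambda_i},\qquad \chi(\omega)=\sum_i\frac{\lambda_i^2}{|\lambda_i-\omega|^2},$$
so that $\operatorname{Im}\Phi=(n-\chi)\operatorname{Im}\omega$. By Biane (1997, Lemma 4), applied after an affine normalization, $\Phi$ maps $\{\omega\in\mathbb C^+:\chi(\omega)<n\}$ conformally onto $\mathbb C^+$ and extends to a homeomorphism of the closures. Let $\omega(z)$ denote its inverse.

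The function $\mathfrak m=-1/\omega$ is the Stieltjes transform of a measure $\rho$ of mass $n$, the Marchenko–Pastur law of $\Gamma$. It has density $\operatorname{Im}\omega/(\pi|\omega|^2)$ and an atom of mass $(n-d)_+$ at zero. When this atom is present, $\omega(0)=0$.

For $a\in[0,\infty)^d$, put $\theta_i=a_i/(\lambda_i+r)$ and
$$h_a(z)=\frac1n\sum_i\theta_i\frac{|\omega(z)|^2}{|\lambda_i-\omega(z)|^2},\qquad \boxed{\ \Delta(a)^2=\int h_a^2\,d\rho\ }\qquad R(a)=\frac1{\sqrt n}\sum_i\theta_i .$$

The function $1/(\lambda_i-\omega(z))$ is bounded, maps $\mathbb C^+$ to itself, and behaves like $-n/z$ at infinity. It is therefore the Stieltjes transform of the measure $|\omega|^2|\lambda_i-\omega|^{-2}\rho$, which has mass $n$. Thus $h_a\rho$ spreads each relative excess $\theta_i$ over the sample spectrum.

For $z=x+\mathrm i\eta$, let $P_z(u)=\eta^2/|u-z|^2$ and $K(z)=\eta\operatorname{Im}\mathfrak m(z)$. Then
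$$\int h_a\,d\rho=\sum_i\theta_i,\qquad \int P_z\,d\rho=K(z),\qquad \int P_zh_a\,d\rho=K(z)h_a(z).\tag{4.1}$$
So $K(z)$ roughly counts the eigenvalues within $\eta$ of $x$. By (4.1) and the Cauchy–Schwarz inequality,
$$\max\Big\{\frac{(\sum_i\theta_i)^2}{n\wedge d},\ \sup_zK(z)h_a(z)^2\Big\}\le\Delta(a)^2\le\sum_i\theta_i\cdot\sup_{\operatorname{supp}\rho}h_a .\tag{4.2}$$
In particular, $R\le\Delta$.

## 5 Detection consistency

Let $(\gamma_k,W_k)$ be the eigenpairs of $\Gamma$. For $\gamma_k>0$, the quantity $nW_{k1}^2$ is the squared standardized score of $X_1$ on the $k$th sample principal component. For $\phi:\mathbb R\to\mathbb C$, define
$$T_\phi=\frac{\big|\sum_k\phi(\gamma_k)(nW_{k1}^2-1)\big|}{\|\phi(\Gamma)\|_F},$$
with $0/0=0$. Under $H_0$, the vector $(W_{k1})_k$ is, up to signs, uniform on the sphere and independent of the eigenvalues. Hence $T_\phi$ can be calibrated exactly without knowing the covariance, and $E_0T_\phi^2\le2$.

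**Theorem 5.1.** *Under Assumption 3.1, the following hold for a Gaussian outlier.*

*(a) If $\Delta(a)\to0$, then $\mathcal R\to1$.*

*(b) If $\Delta(a)$ is bounded, then $\liminf\mathcal R>0$.*

*(c) If $\Delta(a)\to\infty$, there are deterministic functions $\phi_0,\phi$ such that $T_{\phi_0}\vee T_\phi\to\infty$ in probability under $H_1$.*

*Consequently, $\mathcal R\to0$ if and only if $\Delta(a)\to\infty$.*

Whenever some method detects a Gaussian outlier consistently, so do two weighted sums of squared scores. No principal direction needs to be estimated consistently.

For mixture outliers, let $\Delta_i=\Delta(a_ie_i)$ be the index of direction $i$ alone. For $t>0$, put
$$\mathcal N(t)=\sum_{i:\Delta_i>t}w_i,\qquad \bar a(t)=\big(w_ia_i1\{\Delta_i\le t\}\big)_i,\qquad \mathcal D(t)=\mathcal N(t)+\frac{\Delta(\bar a(t))}t .$$
The first term of $\mathcal D$ is the expected number of individually visible directions that the outlier uses. The second measures the average effect of all the others.

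**Theorem 5.2.** *Under Assumption 3.1, the following hold for a mixture outlier and any fixed $\varepsilon>0$.*

*(a) If $\mathcal D(n^{-\varepsilon})\to0$, then $\mathcal R\to1$.*

*(b) If $\mathcal D(n^{-\varepsilon})$ is bounded, then $\liminf\mathcal R>0$.*

*(c) If $\mathcal D(\log^2n)\to\infty$, then $\mathcal R\to0$, by a test based on $O(n)$ statistics $T_\phi$.*

Multiplying $a$ by $s$ turns $\mathcal D(t)$ into $\mathcal D(t/s)$. The two sides of Theorem 5.2 therefore differ only by a factor $n^\varepsilon\log^2n$ in the excess variances.

## 6 Illustration using three examples

**Example 1: a spike near the phase transition.** Let $d-1=\gamma n$ with $\gamma\ge1$, possibly diverging. Take $\lambda_1=1+(1+\epsilon)\sqrt\gamma$ with $|\epsilon|\le1/2$, and $\lambda_i=1$ for $i>1$. A Gaussian outlier along the spike is consistently detectable if and only if
$$\frac{a_1}{\lambda_1}\gg\begin{cases}1/\epsilon,&\epsilon\ge n^{-1/3},\\ n^{1/3},&|\epsilon|\le n^{-1/3},\\ \sqrt{n|\epsilon|},&\epsilon\le-n^{-1/3}.\end{cases}$$

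To verify this, note that $r\asymp\lambda_1\asymp\sqrt\gamma$, and write $\omega=\lambda_1+\sqrt\gamma\,s$. Then
$$\chi/n=\lambda_1^2/(n\gamma|s|^2)+|1+\epsilon+s|^{-2}.$$
So $\chi\le n$ forces $1/(n|s|^2)\le8(\epsilon+|s|)$. This gives $|s|\ge cs_0$, where $s_0$ equals $(n\epsilon)^{-1/2}$, $n^{-1/3}$ and $|\epsilon|$ in the three cases.

By the same inequality and the formula for $\Phi$, the real $x$ with $|s|\le\delta\le1/4$ lie in an interval of length $Cn\sqrt\gamma\,\delta(|\epsilon|+\delta)$. The density of $\rho$ at these points is at most $C\delta/\sqrt\gamma$. Elsewhere $h_a\le C\theta_1/n$. Summing over dyadic $\delta\ge cs_0$ gives
$$\Delta^2\le C\theta_1^2(|\epsilon|+s_0)/(ns_0^2).$$
The matching lower bound is (4.2) at $s=Cs_0(1+\mathrm i)$.

**Example 2: polynomial decay.** Let $\lambda_i=i^{-\kappa}$ with fixed $\kappa>1/2$. A Gaussian outlier along direction $i$ is consistently detectable if and only if
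$$a_i/\lambda_i\gg1+i/\sqrt n\quad(i\le n),\qquad a_i/\lambda_i\gg\sqrt n\,(i/n)^\kappa\quad(i>n).$$
With known directions, $a_i/\lambda_i\gg1$ would always suffice.

Here $r\asymp\lambda_{n\wedge d}$. Let $\delta=1\wedge(n^{-1/2}+i/n)$. Counting nearby eigenvalues shows that $\chi(\omega)>n$ when $|\omega-\lambda_i|\le c\delta\lambda_i$. It also shows that $\chi(\lambda_i+\mathrm iC\delta\lambda_i)\le n/2$ when $i\le cn$. Thus (4.2) gives $\Delta_i\asymp\theta_i/(\sqrt n\,\delta)$.

**Example 3: random directions.** In Example 2, let $d\asymp n^\delta$ with $1/2<\delta<1$. Take a mixture outlier with $w_i=n^{-\beta}$, $0<\beta<\delta$, and $a_i=n^\zeta\lambda_i$. Then $\mathcal R\to0$ for $\zeta>\zeta^*$ and $\mathcal R\to1$ for $\zeta<\zeta^*$, where
$$\zeta^*=\begin{cases}\beta-\delta/2,&\beta\le\delta/2,\\0,&\delta/2\le\beta\le1/2,\\ \beta-1/2,&\beta\ge1/2.\end{cases}$$
This follows from Theorem 5.2 and two estimates. First, $\Delta_i\asymp n^\zeta(1\wedge\sqrt n/i)$. Second, (4.2) and $\chi\le n$ give $\Delta(\bar a(t))\le Cn^{\zeta-\beta}\sqrt d$, with a matching lower bound unless $\mathcal N(t)\ge n^{-\beta}d/2$.

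The third phase is caused by the unknown directions. If they were known, the largest standardized coordinate would detect every $\zeta>0$.

## 7 Proofs

We use four standard facts.

**(F1)** For $c_i\ge0$, with probability at least $1-2e^{-n}$,
$$\Big\|\sum_ic_i(g_ig_i^T-I)\Big\|\le C\Big(\sqrt{n\textstyle\sum_ic_i^2}+n\max_ic_i\Big).$$
Also, $\|g^TMg-\operatorname{tr}M\|_q\le C\|M\|_F$ for standard normal $g$.

**(F2)** Let $x_k\in\mathbb R^N$ be independent Gaussian vectors with identity covariance and arbitrary means. Let $\pi$ be a probability vector with $\max_k\pi_k\le1/M$, for an integer $M\ge2N+4q$. Then $\|(\sum_k\pi_kx_kx_k^T)^{-1}\|$ has $L^q$ norm at most $CN$. Indeed, convexity reduces the claim to $\pi$ uniform on $M$ points. Each diagonal entry of the inverse is then stochastically smaller than $M/\chi^2_{M-N+1}$.

**(F3)** Write $G(z)=(\Gamma-z)^{-1}$. A perturbation of bounded rank, or the deletion of a row and column, changes $\operatorname{tr}G$ by at most $C/\eta$. For analytic $f:\mathbb C^+\to\mathbb C^+$, the quantity $\eta\operatorname{Im}f(x+\mathrm i\eta)$ increases in $\eta$, and $\eta^{-1}\operatorname{Im}f(x+\mathrm i\eta)$ decreases.

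**(F4)** For $w$ uniform on $S^{n-1}$, $Ee^{\langle y,w\rangle}\le e^{|y|^2/2n}$.

### 7.1 Resolvent estimates

The two lemmas of this subsection hold for all $n$, $d$ and positive $\lambda_i$.

**Lemma 7.1.** *For each integer $q\ge1$ there is $K_*$ such that, under $H_0$, whenever $K=K(z)\ge K_*$,*
$$P\big(\eta|\operatorname{tr}G(z)-\mathfrak m(z)|>K^{1/4}\big)\le K^{-q}.$$

*Proof.* We use induction on $d$, the case $d=0$ being trivial. The constants below do not depend on $K_*$.

*Step 1: the characteristic.* Fix $\mathfrak m=\mathfrak m(z)$ and $y=\operatorname{Im}\mathfrak m$. Put
$$\kappa_j=\frac1{\lambda_j^{-1}+\mathfrak m},\quad z_j=-\frac n{\mathfrak m}+\sum_{i\le j}\kappa_i,\quad \eta_j=\operatorname{Im}z_j,\quad K_j=\eta_jy,\quad \delta_j=\frac{|\kappa_j|^2y}{\eta_{j-1}} .$$
Then $z_d=z$, $K_j=(1-\delta_j)K_{j-1}$ and $\delta_j\le1/K_{j-1}$. In particular, for $s>0$,
$$\sum_{j:K_{j-1}\ge M}\delta_jK_{j-1}^{-s}\le C_sM^{-s}.\tag{7.1}$$
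Let $\Gamma_j$ and $\mathfrak m_j$ be built from the first $j$ rows, so that $\mathfrak m_j(z_j)=\mathfrak m$. We follow the deviation
$$D_j=\eta_j\{\operatorname{tr}(\Gamma_j-z_j)^{-1}-\mathfrak m\},\qquad D_0=0.$$

*Step 2: adding one row.* Condition on $\Gamma_{j-1}$ and abbreviate
$$D=D_{j-1},\quad \eta=\eta_{j-1},\quad \kappa=\kappa_j,\quad \delta=\delta_j,\quad g=g_j,\quad \epsilon=K_{j-1}^{-1/4}.$$
Suppose that $|D|\le1/\epsilon$. With $G=(\Gamma_{j-1}-z_{j-1})^{-1}$, put $\mathsf A=\kappa G$, $\mathsf B=\eta G$ and $s=\operatorname{tr}\mathsf{AB}$. The identity $\eta\|G\|_F^2=\operatorname{Im}\operatorname{tr}G$ gives
$$\|\mathsf A\|_F^2=\delta\vartheta,\quad \vartheta=1+O(\epsilon^3),\quad |s|\le2.$$
Also $\|\mathsf A\|\le\sqrt\delta\,\epsilon^2$, $\|\mathsf B\|\le1$ and $|\kappa D/\eta|\le\sqrt\delta\,\epsilon$.

By the Sherman–Morrison formula,
$$\frac{D_j}{1-\delta}-D=\operatorname{tr}\mathsf{AB}(I-\mathsf A)^{-1}-\frac{g^T\mathsf{AB}(I-\mathsf A)^{-2}g}{1+e},$$
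where $e=\kappa D/\eta+g^T\mathsf A(I-\mathsf A)^{-1}g-\operatorname{tr}\mathsf A$.

From now on, $O(\cdot)$ refers to conditional moments of a fixed large order. We have $e=O(\sqrt\delta)$ and
$$|1+e|\ge|\kappa|\,g^T\operatorname{Im}(\Gamma_{j-1}-z_j)^{-1}g.$$
So (F2) gives $e/(1+e)=O(\sqrt\delta/(|\kappa|y))=O(1)$. Hence $1/(1+e)=1-e+e^2+O(\delta\epsilon)$.

Let $X$ and $X'$ be the centered quadratic forms in $g$ with matrices $\mathsf A(\mathsf B-s)$ and $\mathsf A$. Expanding, and using $s\kappa/\eta=\operatorname{tr}\mathsf A^2$, we get
$$D_j-D=D(\operatorname{tr}\mathsf A^2-\delta)-\operatorname{tr}\mathsf A^2(\mathsf B-s)-X+XX'+O(\delta\epsilon).$$
Since $EXX'=2\operatorname{tr}\mathsf A^2(\mathsf B-s)$, this reads
$$D_j-D=D(\operatorname{tr}\mathsf A^2-\delta)+\operatorname{tr}\mathsf A^2(\mathsf B-s)+M+O(\delta\epsilon),\tag{7.2}$$
where $M$ is centered and $M=O(\|\mathsf A(\mathsf B-s)\|_F)$.

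We now show that the noise in (7.2) is no larger than the restoring drift. Let $\mathsf A_k,\mathsf B_k$ be the eigenvalues, let $\zeta_k=\mathsf A_k^2/|\mathsf A_k|^2$, and let $\langle\cdot\rangle$ be the average with weights proportional to $|\mathsf A_k|^2$. With $\varpi=\bar\kappa/\kappa$,
$$\operatorname{tr}\mathsf A^2=\delta\vartheta\langle\zeta\rangle,\qquad 2\mathrm i\mathsf B_k=\varpi\zeta_k-1,\qquad 2\mathrm is=(\varpi-1)\vartheta\langle\zeta\rangle .$$
Therefore
$$2\mathrm i(\mathsf B_k-s)=\varpi(\zeta_k-\langle\zeta\rangle)+\langle\zeta\rangle-1+O(\epsilon^3).$$
Put $\beta_j=\delta(1-\operatorname{Re}\langle\zeta\rangle)=\frac\delta2\langle|\zeta-1|^2\rangle$. It follows that
$$\|\mathsf A(\mathsf B-s)\|_F^2\le C(\beta_j+\delta\epsilon),\qquad \operatorname{tr}\mathsf A^2(\mathsf B-s)=\frac{\delta(\langle\zeta\rangle-1)}{2\mathrm i}+O(\beta_j+\delta\epsilon).$$
In terms of $V_j=D_j-\mathrm i/2$, equation (7.2) becomes
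$$V_j=\{1+\delta(\langle\zeta\rangle-1)\}V_{j-1}+M+O(\beta_j+\delta\epsilon).$$
The factor in braces has squared modulus at most $1-\beta_j$. Let $p=2q+2$ and $S_j=1+|V_j|^{2p}$. Taylor's formula and Young's inequality yield
$$E[S_j\mid\Gamma_{j-1}]\le(1-\beta_j/2+C\delta\epsilon)S_{j-1}+C\beta_j.\tag{7.3}$$

*Step 3: summation.* Call step $j$ *early* if $K_{j-1}\ge K^2$. For early steps we compare $\beta_j$ with the deterministic number
$$\bar\beta_j=\delta_j-\operatorname{Re}\{\kappa_j^2\mathfrak m_{j-1}'(z_{j-1})\}\in[0,2\delta_j].$$
On the circle of radius $\eta_{j-1}/2$ about $z_{j-1}$, the function $K(\cdot)$ belonging to $\mathfrak m_{j-1}$ lies between $K_{j-1}/6$ and $5K_{j-1}$, by Harnack's inequality. Let $o_j$ be the fraction of this circle on which the deviation in the lemma occurs for $\Gamma_{j-1}$. By induction, $Eo_j\le(K_{j-1}/6)^{-q}$.

If $|D_{j-1}|\le K_{j-1}^{1/4}$, the resolvent trace differs from $\mathfrak m_{j-1}$ by at most $Cy$ on the whole circle. Cauchy's formula then gives
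$$|\beta_j-\bar\beta_j|\le C\delta_j(K_{j-1}^{-3/4}+o_j).$$

Let $\tau$ be the first $j$ at which either $|D_j|>K_j^{1/4}$, or the sum of $|\beta_i-\bar\beta_i|$ over early $i\le j$ exceeds $1$. By (7.1) and Markov's inequality, the second cause has probability at most $CK^{-2q}$.

The predictable product
$$\Pi_j=\prod_{i\le j}\big(1+C\delta_iK_{i-1}^{-1/4}+C|\beta_i-\bar\beta_i|1\{i\text{ early}\}\big)$$
is bounded on $\{\tau\ge j\}$. Put $u_j=E[S_j/\Pi_j;\tau>j]$ and $\ell_j=E[S_j/\Pi_j;\tau=j]$. By (7.3),
$$u_j\le(1-\bar\beta_j/2)u_{j-1}+C\bar\beta_j\ \ (j\text{ early}),\qquad u_j+\ell_j\le u_{j-1}+C\delta_j\ \ (\text{all }j).$$
Thus $u_j\le C$ during the early steps, and $u_j\le C\log K$ afterwards. Summing the second inequality over the steps with $K_j\in[2^lK,2^{l+1}K)$ bounds the corresponding sum of the $\ell_j$ by $C\log K$.

When the first cause occurs, $S_j\ge cK_j^{p/2}$. Its probability is therefore at most $CK^{-p/2}\log K$. The two bounds add up to at most $K^{-q}$ when $K_*$ is large. ∎

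**Lemma 7.2.** *Let $u\in\mathbb R^d$ and $b=\sum_iu_ig_i$. Let $\Gamma=\sum_i\lambda_ig_ig_i^T+\Xi$, where $\Xi$ is symmetric, has rank at most two, and is a function of the rows outside the support of $u$ and of independent randomness. Put*
$$F=b^TG(z)b,\qquad f=\sum_i\frac{u_i^2}{\lambda_i-\omega(z)},\qquad \mathcal E(z)=\{\eta|\operatorname{tr}G-\mathfrak m|\le2K^{1/4}\}.$$
*If $q\ge2$ and $K=K(z)$ exceeds a constant depending on $q$, then*
$$P(\mathcal E^c)\le K^{-q},\qquad \|(F-f)1_{\mathcal E}\|_q\le CK^{-1/2}\operatorname{Im}f .$$

*Proof.* The first claim follows from Lemma 7.1 and (F3).

Remove one or two rows in the support of $u$, and let $G^\circ$ be the resulting resolvent. On $\mathcal E$ we have $\eta|\operatorname{tr}G^\circ-\mathfrak m|\le3K^{1/4}$, and this last event is independent of the removed rows. Let $Q=(g_i^TG^\circ g_j)$, indexed by the removed rows. On that event, (F1) and (F2) give
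$$N:=Q-\mathfrak mI=O(yK^{-1/2}),\qquad(\operatorname{Im}Q)^{-1}=O(1/y).$$
Restrict $\Lambda$ and $\kappa=\operatorname{diag}(\kappa_i)$ to the same indices. Woodbury's formula and the resolvent identity give
$$(g_i^TGg_j)=\Lambda^{-1}-\Lambda^{-1}\{\kappa-\kappa N\kappa+\kappa N(\Lambda^{-1}+Q)^{-1}N\kappa\}\Lambda^{-1}.$$
Here $\|(\Lambda^{-1}+Q)^{-1}\|\le\|(\operatorname{Im}Q)^{-1}\|$. Moreover, $f_i:=1/(\lambda_i-\omega)$ equals $\lambda_i^{-1}-\kappa_i\lambda_i^{-2}$, and $\operatorname{Im}f_i=|\kappa_i|^2y/\lambda_i^2$. Hence
$$\|(g_i^TGg_j-1_{i=j}f_i)1_{\mathcal E}\|_q\le CK^{-1/2}(\operatorname{Im}f_i\operatorname{Im}f_j)^{1/2}.$$
Sum the diagonal terms by Minkowski's inequality. For the off-diagonal terms, multiply the rows in the support of $u$ by independent signs, which leaves $\Gamma$ unchanged. Khintchine's inequality for second-order Rademacher chaos finishes the proof. ∎

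### 7.2 Spectral windows

Let $C_0$ be a large absolute constant, to be fixed in Lemma 7.6. Let $k_*$ be the least $k\in\{0,\dots,d-1\}$ with $\sum_{i>k}\lambda_i^2\ge C_0n\lambda_{k+1}^2$, or $k_*=d$ if there is none. Call $i\le k_*$ *leading* and $i>k_*$ *trailing*. Superscripts $(1)$ and $(2)$ denote these two parts of a vector. Put $s_*^2=\sum_{i>k_*}\lambda_i^2$.

**Lemma 7.3.** *We have $k_*\le Cn$, and $\lambda_i\ge cr$ for leading $i$. Moreover, $\sum_{i>k_*}a_i\le Cs_*R(a)$ and $\Delta(a^{(2)})\le4R(a)$.*

*Proof.* If $k\ge m$ and $2k+2\le d$, Assumption 3.1(i) gives $\sum_{i>k}\lambda_i^2\ge k\lambda_{k+1}^2/A^2$. So $k_*\le Cn$, and consequently $\lambda_{(k_*+1)\wedge d}\ge c\lambda_m$.

Now $nr^2\le(n+k_*)\lambda_m^2+s_*^2$. If $k_*\ge1$, minimality of $k_*$ bounds the right side by $Cn\lambda_{k_*}^2$. If $k_*<d$, the right side is at most $Cs_*^2$, so that $\lambda_i+r\le Cs_*/\sqrt n$ for trailing $i$.

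Finally, $n\ge\chi(\omega)\ge s_*^2/(|\omega|+\lambda_{k_*+1})^2$ implies $|\omega|\ge2\lambda_{k_*+1}$. Hence $h_{a^{(2)}}\le4R(a)/\sqrt n$. ∎

Put $x_*=\sum_{i>m}\lambda_i$, $\sigma(x)=r+|x-x_*|/n$ and $v=\operatorname{Im}\omega$. Fix a large constant $L$, and define $z_x=x+\mathrm i\eta(x)$ by
$$\eta(x)\,v(z_x)=L\sigma(x)^2 .$$
Since $v\ge\eta/n$, we have $\eta(x)\le\sqrt{Ln}\,\sigma(x)$. Write $P_x=P_{z_x}$ and $H_a(x)=\int P_xh_a\,d\rho$. For a large constant $C_1$, let
$$J=\Big\{u:\ C_1^{-1}\le\frac{\sigma(u)}{\lambda_i+r}\le C_1\text{ for some }i\le m\Big\},\qquad \mu(du)=1_J(u)\frac{du}{\eta(u)}.$$
Call $x$ *covered* if $[x-\eta(x),x+\eta(x)]\subset J$.

**Lemma 7.4.** *For large $n$, the following hold.*

*(a) The function $v(x+\mathrm i\eta)$ increases in $\eta$. For $0\le\eta\le n\sigma(x)$, we have $|\omega(x+\mathrm i\eta)|+r\asymp\sigma(x)$ with absolute constants. Every point of $\operatorname{supp}\rho$ is covered.*

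*(b) If $|u-x|\le\eta(x)$, then $\eta(u)\asymp\eta(x)$. Also $\sup_x\int P_u(x)\mu(du)\le C$ and $\mu(J)\le Cn$.*

*(c) There is a constant $C_2$ such that, for $J'=\{u\in J:K(z_u)\le C_2\}$ and all $a=a^{(1)}$,*
$$\int H_a^2\,d\mu\le C\Delta(a)^2,\qquad \Delta(a)^2\le C\int_{J'}H_a^2\,d\mu+CR(a)^2 .$$

*Proof.* For $\omega_j=\omega(z_j)$, $j=0,1$, we have
$$\frac{z_1-z_0}{\omega_1-\omega_0}=n-\sum_i\frac{\lambda_i^2}{(\omega_1-\lambda_i)(\omega_0-\lambda_i)}.$$
This quotient has modulus at most $2n$, and its real part is
$$\frac{n-\chi(\omega_1)}2+\frac{n-\chi(\omega_0)}2+\frac12\sum_i\frac{\lambda_i^2|\omega_1-\bar\omega_0|^2}{|\omega_1-\lambda_i|^2|\omega_0-\lambda_i|^2}.\tag{7.4}$$

(a) By (7.4), $\operatorname{Re}\omega'>0$, so $v$ increases. If $z_1$ lies vertically above $z_0$, the first term of (7.4) gives
$$|\omega_1-\omega_0|\le2v(z_1).\tag{7.5}$$
For $s\ge2r$, direct estimates give $\operatorname{Im}\Phi(\mathrm is)\ge ns/4$ and $|\Phi(\mathrm is)-x_*|\le2ns$. With $s=2\sigma(x)$, the points $\Phi(\mathrm is)$ and $x+\mathrm in\sigma(x)$ are therefore at bounded hyperbolic distance. The Schwarz–Pick lemma and (7.5) give $|\omega|\le C\sigma(x)$. Conversely, comparison with $\omega_0=2\mathrm ir$ gives $|x-x_*|\le2n|\omega|+8nr$.

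Let $x\in\operatorname{supp}\rho$. If $|\omega(x)|\le4r$, then $\sigma(x)\asymp\lambda_m+r$. Otherwise $\chi(\omega(x))=n$, and the indices $i>m$ contribute at most $n/9$. Some $i\le m$ then has $|\lambda_i-\omega|\le3\lambda_i/4$, so $\sigma(x)\asymp\lambda_i+r$. In both cases $x$ is covered.

(b) Let $|u-x|\le n\sigma(x)/2$ and $D=|u-x|+\eta(x)$. Harnack's inequality and (a) give $v(u+\mathrm iD)\ge cv(z_x)$. By (F3) and (a), $v(z_u)\ge c(1\wedge\eta(u)/D)\,v(z_x)$. Since $\sigma(u)\asymp\sigma(x)$, we conclude that
$$\eta(u)\le C\sqrt{\eta(x)D}.$$
This bound, together with its version with $u$ and $x$ exchanged, proves the first claim. It also bounds $\int\eta(u)\{(u-x)^2+\eta(u)^2\}^{-1}du$ over this range of $u$.

Outside this range, $|u-x|\ge n\sigma(u)/3$. The rest of the integral is thus at most $Cn^{-1/2}\int_Jdu/(n\sigma(u))$, which is bounded by Assumption 3.1(ii). Finally, $K(z_u)\ge cL$ by (a). Integrating the bound just proved against $\rho$ gives $\mu(J)\le Cn$.

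(c) Suppose that $K(z_x)=L\sigma(x)^2/|\omega(z_x)|^2$ exceeds a large constant $C_3$. Then $\sigma(x)\le Cr$, and $|\omega(z_x)|\le\lambda_i/2$ for all leading $i$. So $H_a(x)\le CR(a)/\sqrt n$. For all other $x$, Cauchy–Schwarz gives $H_a(x)^2\le C_3\int P_xh_a^2\,d\rho$. The first inequality now follows from (b).

For the second, we claim that $h_a(x)\le CH_a(x)$. With $z_0=x$ and $z_1=z_x$, it suffices to show that
$$\frac{|\omega_0|^2}{|\omega_0-\lambda_i|^2}\le\frac{C\sigma(x)^2}{|\omega_1-\lambda_i|^2}.$$
This follows from (a) if $|\omega_1-\lambda_i|\le2|\omega_0-\lambda_i|$. Otherwise,
$$|\omega_1-\lambda_i|\le2|\omega_1-\omega_0|\le4v(z_x)\le C\sigma(x),$$
and the $i$th summand of (7.4) gives
$$\frac{\lambda_i^2}{|\omega_0-\lambda_i|^2}\le\frac{64\,\eta(x)v(z_x)}{|\omega_1-\lambda_i|^2}.$$
Since $|\omega_0|^2\le2|\omega_0-\lambda_i|^2+2\lambda_i^2$, the claim follows.

The points with $K(z_x)>C_3$ therefore contribute at most $CR(a)^2$ to $\Delta(a)^2$. For the other $x\in\operatorname{supp}\rho$, Harnack's inequality and (b) give $H_a(x)^2\le C\int_{J'}H_a(u)^2P_u(x)\mu(du)$, provided $C_2$ is large. Integrate this against $\rho$. ∎

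For $\xi=\xi^{(1)}$, define
$$\Theta=\xi^T\Lambda^{-1}\xi,\qquad b=Y^T\Lambda^{-1}\xi,\qquad \alpha_k=\frac{\langle b,W_k\rangle^2}n,\qquad \hat H(x)=\sum_k\alpha_kP_x(\gamma_k).$$
By Lemma 7.3, $\Theta\asymp\sqrt n\,R(\xi^2)$. The vector $\alpha$ depends on $Y$ only through $YY^T$.

**Lemma 7.5.** *Fix $p\ge2$ and take $L$ large. Let $\xi=\xi^{(1)}$ be deterministic and $H=H_{\xi^2}$. Let the leading rows have their null law, with $\Gamma$ as in Lemma 7.2. Then, uniformly in $x$:*

*(a) $\|\hat H(x)\|_p\le C\{H(x)+\Theta/n\}$ and $E\operatorname{tr}P_x(\Gamma)\le CK(z_x)$.*

*(b) $P\{\hat H(x)<4^{-l}H(x)/2\}\le C2^{-l}$ for each fixed $l$ and large $n$.*

*(c) Under $H_0$, there is an event $\mathcal E_0$, not depending on $\xi$, such that $P(\mathcal E_0)\to1$ and $\||\alpha|1_{\mathcal E_0}\|_p\le C\Delta(\xi^2)$.*

*Proof.* Apply Lemma 7.2 with $u=\Lambda^{-1/2}\xi$ and $q\ge6p$. At $z_x$ we have $n\hat H=\eta\operatorname{Im}F$ and $nH\le\eta\operatorname{Im}f\le CnH$.

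Consider the points $z^l=x+\mathrm i2^l\eta(x)$ with $2^l\eta(x)\le n\sigma(x)$. By Lemma 7.4(a), $K(z^l)\ge c2^lL$. At the last of these points, $K\ge cn$.

By (F3), $n\hat H(x)$ is bounded by the value of $\eta\operatorname{Im}F$ at the first $z^l$ where $\mathcal E(z^l)$ holds, or by $|b|^2$ if there is none. Hölder's inequality gives
$$\|n\hat H(x)\|_p\le C\sum_l2^{-3l}4^l\,nH(x)+Cn^{-3}\,n\Theta.$$
The trace is treated in the same way, which proves (a).

For (b), $\operatorname{Im}F(z^l)\ge\operatorname{Im}f(z^l)/2$ except with probability $C2^{-l}$. Now apply (F3) to $F$ and to $f$.

For (c), with probability tending to one, all singular values of the first $m$ rows of $Z$ are of order $\sqrt n$, and $\|\sum_{i>m}\lambda_ig_ig_i^T-x_*I\|\le Cnr$ by (F1). On this event, $\sigma(\gamma_k)\asymp\lambda_{k\wedge m}+r$, so every $\gamma_k$ is covered. Lemma 7.4(b) then gives $|\alpha|^2\le C\int\hat H^2d\mu$. Conclude by Minkowski's inequality, part (a) and Lemma 7.4(b,c). ∎

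### 7.3 Trailing directions

Let $\xi=\xi^{(2)}$ be deterministic. For a unit vector $w$, let $Q_w$ be the law of $\sum_{i>k_*}y_iy_i^T$, where $y_i=\sqrt{\lambda_i}g_i+\xi_iw$. Let $\bar Q$ be the average of $Q_w$ over uniform $w$, and let $Q_0$ be the law with $\xi=0$.

**Lemma 7.6.** *Suppose that $k_*<d$ and $|\xi|^2\le s_*\sqrt n$. For large $n$, with $\mathcal I=C|\xi|^4/s_*^2$,*
$$\mathrm{KL}(Q_{e_1}\,\|\,\bar Q)\le\mathcal I,\qquad \int\sqrt{dQ_{e_1}\,dQ_0}\ge e^{-\mathcal I}-1/n .$$

*Proof.* Keep only the trailing rows, allow $N\in\{n,n+1\}$ columns, and put $\bar\lambda=\lambda_{k_*+1}$. Add to the Gram matrix a small multiple of an independent GOE matrix, and call the sum $\Gamma$. Posterior means given $\Gamma$ are then smooth, and they and their derivatives have all moments. Relative entropy is lower semicontinuous, so this noise can be removed after the first bound is proved.

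*Step 1: integration by parts.* Let $B_k=Y^T\Lambda^kY$. For symmetric $M$, the vector field $\frac12\Lambda YB_1^{-1}M$ moves $Y^TY$ with velocity $M$. Gaussian integration by parts, justified by (F2), gives $E\nabla\varphi(\Gamma)=E\varphi(\Gamma)\mathcal S$, where
$$2\mathcal S=\operatorname{sym}\{(Z^T\Lambda^{1/2}Y-\operatorname{tr}\Lambda\cdot I)B_1^{-1}\}+B_1^{-1}B_2B_1^{-1}+\operatorname{tr}(B_1^{-1}B_2)B_1^{-1}.$$
In particular, $E\mathcal S=0$.

We have $B_2\preceq\bar\lambda B_1$ and $\bar\lambda\le s_*/\sqrt{C_0n}$. By (F1) and the bound on $|\xi|$, outside an event $\mathcal B$ of probability $Ce^{-n}$,
$$\|Z^T\Lambda^{1/2}Y-\operatorname{tr}\Lambda\cdot I\|\le Cs_*\sqrt n,\qquad B_1\succeq s_*^2I/4 .$$
So $\|\mathcal S\|\le C\sqrt n/s_*$ off $\mathcal B$, with an absolute constant. Fix $C_0$ so large that $\bar\lambda\|\mathcal S\|\le1/2$ there. By (F2) and Hölder's inequality, $\|\mathcal S\|1_{\mathcal B}$ has $L^4$ norm at most $C/s_*$.

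*Step 2: one posterior mean.* Fix a row $i$ and drop its index from $g_i$, $y_i$ and $\lambda_i$. Let $\bar g=E[g\mid\Gamma]$ and $\bar y=\sqrt\lambda\,\bar g+\xi_iw$. Integrate by parts in $g$, then condition on $\Gamma$, and finally use Step 1:
$$E|\bar g|^2=E\langle g,\bar g\rangle=2\sum_{j,l}E(\nabla\bar y_j)_{jl}\,\bar y_l=\sum_{j,l}E\{\nabla(\bar y_j\bar y_l)\}_{jl}=E\,\bar y^T\mathcal S\bar y .$$
The term $\xi_i^2w^T\mathcal Sw$ has mean zero. Hence
$$\tfrac12\|\bar g\|_2\le C\lambda\|\bar g\|_4/s_*+C\sqrt{\lambda n}\,|\xi_i|/s_* .$$
Moreover, $\|\bar g\|_4\le C|\xi_i|\sqrt{n/\lambda}$. This is trivial if $\xi_i^2\ge\lambda$. Otherwise it follows from $E[y\mid yy^T]=y\tanh(\xi_i\langle y,w\rangle/\lambda)$. Thus
$$\|\bar g\|_2\le C\sqrt{\lambda n}\,|\xi_i|/s_*.$$

*Step 3: entropy.* The density $q_w$ of $\Gamma$ satisfies $\nabla_w\log q_w=\sum_i\xi_i\bar g_i/\sqrt{\lambda_i}$. By Step 2, this has $L^2$ norm at most $C\sqrt n\,|\xi|^2/s_*$. The logarithmic Sobolev inequality on $S^{N-1}$ (Mueller and Weissler, 1982) states that
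$$\operatorname{Ent}(q)\le\frac1{2(N-1)}\int\frac{|\nabla q|^2}q.$$
Apply it to $w\mapsto q_w(\Gamma)$ and integrate over $\Gamma$. By rotation invariance, $\mathrm{KL}(Q_w\|\bar Q)$ does not depend on $w$, so it is at most $\mathcal I$.

Now take $N=n+1$ and $\Psi_w=(dQ_w/d\bar Q)^{1/2}\in L^2(\bar Q)$. Jensen's inequality gives $(E_w\Psi_w)^2\ge\exp(-E_w\Psi_w^2\log\Psi_w^2)$ pointwise. A second application gives $\|E_w\Psi_w\|^2\ge e^{-\mathcal I}$. For Haar distributed $O$,
$$\|E_w\Psi_w\|^2\le E_O\Big\|\frac1N\sum_j\Psi_{Oe_j}\Big\|^2\le\frac1N+\langle\Psi_{e_1},\Psi_{e_N}\rangle .$$
Deleting the last observation maps $Q_{e_1}$ and $Q_{e_N}$ to the $n$-sample laws $Q_{e_1}$ and $Q_0$. This can only increase the affinity. ∎

### 7.4 Leading directions

Let $\xi=\xi^{(1)}$. Take a law of $Y$ that is invariant under $Y\mapsto YO$ and whose leading rows are null and independent of the others. Adding $\xi e_1^T$ has likelihood ratio $e^{b_1-\Theta/2}$. The likelihood ratio of $YY^T$ is therefore $E_we^{\langle b,w\rangle-\Theta/2}$. Its second moment is
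$$E\,e^{\Theta\langle w,w'\rangle}\le e^{\Theta^2/2n},\tag{7.6}$$
where $w,w'$ are independent uniform unit vectors.

**Lemma 7.7.** *Let $\xi=\xi^{(1)}$ be random. Let $\mathcal G$ be an event determined by $(\xi,YY^T)$ on which $\sum_k\alpha_k-\Theta\le M$. Let $\tilde{\mathbb P}$ be the law of $\Gamma$ under $H_1$, restricted to $\mathcal G$. Then*
$$E_0\Big(\frac{d\tilde{\mathbb P}}{d\mathbb P_0}\Big)^2\le e^M\,E_0\big[1_{\mathcal G}1_{\mathcal G'}e^{\langle\alpha,\alpha'\rangle/2}\big],$$
*where primes refer to an independent copy of $\xi$ and the same $Y$.*

*Proof.* Under $H_0$, write $Y=\hat YW^T$, where $\hat Y$ is a function of $YY^T$ with orthogonal columns and $W$ is an independent Haar matrix. Put $\tilde b=\hat Y^T\Lambda^{-1}\xi$ and $w=W^Te_1$. Then $b_1=\langle\tilde b,w\rangle$ and $\alpha_k=\tilde b_k^2/n$.

Changing the signs of the columns of $W$ preserves both $\Gamma$ and the null law. The density is therefore the conditional expectation, given $\Gamma$, of
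$$E_\xi E_\epsilon\,1_{\mathcal G}\exp\Big(\sum_k\epsilon_k\tilde b_kw_k-\frac\Theta2\Big),$$
where the $\epsilon_k$ are independent signs. Square this expression and integrate over $w$ by (F4). Averaging over the signs then leaves at most $e^M\prod_k\cosh(\tilde b_k\tilde b_k'/n)$ on $\mathcal G\cap\mathcal G'$. Finally, $\cosh x\le e^{x^2/2}$. ∎

**Lemma 7.8.** *There is a function $\phi_0$, depending only on $n$ and $\Lambda$, for which the following hold under $H_1$ for every deterministic sequence $\xi$.*

*(a) If $R(\xi^2)\to\infty$, then $T_{\phi_0}\to\infty$ in probability.*

*(b) For every $a^*$ there are a function $\phi$ and a linear functional $\mathcal L$ with nonnegative coefficients, neither depending on $\xi$, such that $\mathcal L\le C\Delta$ and $\mathcal L(a^*)\ge c\Delta(a^*)$. If $t\ge1$ and $\mathcal L(\xi^2)/t\to\infty$, then $T_{\phi_0}\vee(T_\phi/t)\to\infty$ in probability.*

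*Proof.* (a) Take $\omega=2\mathrm ir$, $\mathfrak m=-1/\omega$, $z=\Phi(\omega)-\omega$ and $\phi_0(x)=1/(x-z)$. This $z$ corresponds to $\omega$ at sample size $n-1$, where $K(z)=n-1-\chi(\omega)\asymp n$.

Apply Lemma 7.2 to the last $n-1$ observations, conditionally on the first column $Y_1$, with $u=\Lambda^{1/2}Y_1$. The Schur complement formula gives
$$\frac{\mathfrak m}{G_{11}}=n-1+\sum_i\frac{Y_{i1}^2-\lambda_i}{\lambda_i-\omega}+O_p\Big(\frac1{\sqrt n}\sum_i\frac{\lambda_iY_{i1}^2}{|\lambda_i-\omega|^2}\Big).$$
Write $R=R(\xi^2)$. Since $\chi(\omega)\le n$, the right side equals
$$n+\sum_i\frac{\xi_i^2}{\lambda_i-\omega}+O_p\big(\sqrt n+n^{1/4}\sqrt R+R\big).$$
All terms of this sum lie in one quadrant, so its modulus is at least $c\sqrt nR$. Hence $\sqrt n\,|nG_{11}/\mathfrak m-1|\to\infty$ in probability.

On the other hand, Lemma 7.1 and (F3) give $\operatorname{tr}G=\mathfrak m\{1+O_p(n^{-3/4})\}$, and so $\|G\|_F=O_p(|\mathfrak m|/\sqrt n)$. This proves (a).

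(b) Let $\psi$ be $H_{a^{*(1)}}1_{J'}$ normalized in $L^2(\mu)$, or zero if that function vanishes. Put
$$\phi(x)=\int\psi(u)P_u(x)\,\mu(du),\qquad \mathcal L(a)=\int\psi H_{a^{(1)}}\,d\mu+R(a).$$
The bounds on $\mathcal L$ follow from Lemmas 7.3 and 7.4(c). Passing to subsequences and using (a), we may assume that $R(\xi^2)$ is bounded.

Bounded relative entropy implies contiguity. By Lemmas 7.3 and 7.6, we may therefore replace $\xi^{(2)}e_1^T$ by $\xi^{(2)}w^T$ with $w$ uniform. The matrix $Y^0=\Lambda^{1/2}Z+\xi^{(2)}w^T$ is invariant under right rotations, and its Gram matrix has the form required in Lemma 7.2.

By Cauchy–Schwarz and Lemma 7.4(b), $\phi^2\le C\int\psi(u)^2P_u\,\mu(du)$. So Lemma 7.5(a) gives $\|\phi(\Gamma)\|_F=O_p(1)$ for $Y^0$.

Next, $b^T\phi(\Gamma)b/n=\int\psi\hat H\,d\mu$. Apply Lemma 7.5(b), and Markov's inequality to the $\psi H\,d\mu$-measure of the set where $\hat H<4^{-l}H/2$. This gives
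$$\mathcal L(\xi^2)=O_p\big(b^T\phi(\Gamma)b/n\big).\tag{7.7}$$
Both statements concern only $YY^T$. By (7.6), they remain true for $Y=Y^0+\xi^{(1)}e_1^T$. They force $\Theta\to\infty$, so $b_1\sim\Theta$ and $|b|^2\sim n\Theta$ in probability.

Given $b$, the law of $Y$ is invariant under rotations that fix $b$. We may thus replace $e_1$ by $\tau b/|b|+\sqrt{1-\tau^2}\,w'$, where $\tau=b_1/|b|$ and $w'$ is a uniform unit vector orthogonal to $b$. Put
$$s=\frac{n\tau^2\,b^T\phi(\Gamma)b}{|b|^2}\sim\frac{b^T\phi(\Gamma)b}n.$$
The first two moments of quadratic forms in $w'$ give
$$n\phi(\Gamma)_{11}-\operatorname{tr}\phi(\Gamma)=s+O_p\Big(\sqrt{s\|\phi(\Gamma)\|_F}+(1+\sqrt n\,\tau^2)\|\phi(\Gamma)\|_F\Big).$$
Here $\sqrt n\,\tau^2\sim\Theta/\sqrt n$ is bounded. Together with (7.7), this gives $\mathcal L(\xi^2)=O_p(T_\phi)$. ∎

### 7.5 Proof of Theorem 5.1

*Parts (a) and (b).* Since $E\xi_i^4\le3a_i^2$, Minkowski's inequality gives $E\Delta(\xi^2)^2\le3\Delta(a)^2$. The risk is concave in the law of $\xi$. It therefore suffices to treat deterministic sequences $\xi$ for which $\Delta(\xi^2)$ tends to zero or is bounded.

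Let $\mathbb P'$ be the law of $\Gamma$ with $\xi$ replaced by $\xi^{(1)}$. By Lemmas 7.3 and 7.6, $\mathrm{TV}(\mathbb P_1,\mathbb P')$ tends to zero in the first case and stays away from one in the second.

Under $H_0$, Lemma 7.5(c) gives $|\alpha|=O_p(\Delta(\xi^2))$. The same bound holds for $\sum_k\alpha_k-\Theta$, which is distributed as $\Theta(\chi_n^2/n-1)$. By (7.6), both bounds persist when $\xi^{(1)}e_1^T$ is added.

Let $\mathcal G$ be the event that both quantities are at most $M$. The second moment in Lemma 7.7 is then at most $e^{M+M^2/2}$. In the first case, let $M\to0$ slowly. This gives $\mathrm{TV}(\mathbb P',\mathbb P_0)\to0$ and proves (a).

In the second case, taking $M$ large shows that $\mathbb P'$ is contiguous to $\mathbb P_0$. A test whose size tends to zero then has power at most $\mathrm{TV}(\mathbb P_1,\mathbb P')+o(1)$. This proves (b).

*Part (c).* Apply Lemma 7.8(b) with $a^*=a$ and $t=1$. Whenever $a_i>0$, the Gaussian variable $\xi_i$ satisfies $P(\xi_i^2\le\epsilon a_i)\le C\sqrt\epsilon$. By Markov's inequality, $\mathcal L(\xi^2)\ge\epsilon\mathcal L(a)/2$ with probability at least $1-2C\sqrt\epsilon$. So $\mathcal L(\xi^2)\to\infty$ in probability, and the result follows by conditioning on $\xi$.

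The final equivalence follows from (c), the bound $E_0T_\phi^2\le2$, and (b) applied along subsequences. ∎

### 7.6 Proof of Theorem 5.2

*Parts (a) and (b).* Let $t=n^{-\varepsilon}$. With probability at least $e^{-2\mathcal N(t)}$, the outlier uses no direction with $\Delta_i>t$. By concavity, it suffices to prove that $\mathcal R\to1$ when
$$\max_i\Delta_i\le t,\qquad \Delta\big((w_ia_i)_i\big)\le Ct .$$
In that case $ER(\xi^2)\to0$. Lemmas 7.3 and 7.6 let us discard the trailing directions, and $\Theta=o_p(\sqrt n)$.

For leading $i$, let $\nu_i$ be the vector $\alpha$ that corresponds to $\xi=\sqrt{a_i}\,e_i$. The vector $\bar\nu=\sum_iw_i\nu_i$ is the average of $\alpha$ over $\xi_i=\pm\sqrt{w_ia_i}$ with independent signs. Apply Lemma 7.5(c) with $p>2+2/\varepsilon$, and recall that $k_*\le Cn$. Under $H_0$, with probability tending to one,
$$\max_i|\nu_i|\le\sqrt t,\qquad|\bar\nu|\le\sqrt t .\tag{7.8}$$

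Let $S$ be the set of directions used by the outlier, and $\nu_S=\sum_{i\in S}\nu_i$. Let $\mathcal G$ be the event that
$$\alpha_k\le3\log n\cdot\nu_S(k)\ \text{ for all }k,\qquad \max_j\langle\nu_S,\nu_j\rangle\le\sqrt t,\qquad \langle\nu_S,\bar\nu\rangle\le\sqrt t,$$
and that $\sum_k\alpha_k-\Theta\le M$, where $M\to0$ slowly.

When $Y$ is null and independent of $\xi$, each requirement holds with probability tending to one:

* Given $S$ and $Y$, the variable $\alpha_k$ is $\nu_S(k)$ times a $\chi_1^2$ variable.
* Under (7.8), $\langle\nu_S,\nu_j\rangle$ is a sum of independent terms in $[0,t]$ with mean at most $t$. It exceeds $\sqrt t$ with probability at most $\exp(2-t^{-1/2})$.
* Under (7.8), $\langle\nu_S,\bar\nu\rangle$ has mean at most $t$.
* The last requirement follows from $\Theta=o_p(\sqrt n)$.

By (7.6), $\mathcal G$ also has probability tending to one under $H_1$. On $\mathcal G$, for large $n$,
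$$E_{\xi'}1_{\mathcal G'}e^{\langle\alpha,\alpha'\rangle/2}\le\prod_j\Big\{1+w_j\big(e^{5\log^2n\,\langle\nu_S,\nu_j\rangle}-1\big)\Big\}\le e^{10\sqrt t\log^2n}\to1 .$$
Lemma 7.7 now gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to0$.

*Part (c).* Let $t=\log^2n$. Take $(\phi,\mathcal L)$ from Lemma 7.8 with $a^*=\bar a(t)$. For each leading $i$, take $\phi_i$ from the same lemma with $a^*=a_ie_i$. Put
$$T=T_{\phi_0}\vee T_\phi\vee\max_{1\le i\le k_*}\frac{T_{\phi_i}}{\log n}.$$
Under $H_0$, write the uniform vector $(W_{k1})_k$ as a normalized Gaussian vector. Bernstein's inequality and a union bound show that $T=O_p(1)$. It remains to prove that $T\to\infty$ under $H_1$. Passing to subsequences, we may assume that one of the two terms of $\mathcal D(t)$ diverges.

Suppose that $\mathcal N(t)\to\infty$. With probability tending to one, some $i$ has $\Delta_i>t$ and $\xi_i^2\ge a_i$. Condition on $\xi$. If $i$ is trailing, then $R(\xi^2)\ge t/4$ and Lemma 7.8(a) applies. If $i$ is leading, Lemma 7.8(b) applies to $\phi_i$ at level $\log n$.

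Suppose instead that $\Delta(\bar a(t))/t\to\infty$. The directions with $\Delta_i\le t$ contribute to $\mathcal L(\xi^2)$ a sum of independent terms. Its mean is $\mathcal L(\bar a(t))\gg t$, and its variance is at most $Ct\,\mathcal L(\bar a(t))$. Hence $\mathcal L(\xi^2)\to\infty$ in probability, and Lemma 7.8(b) applies at level $1$. ∎
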